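\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
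\DeclareMathOperator{\sign}{sign}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The task complexity of meta-learning shared linear representations for distribution-free classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classification tasks that are all solved by halfspaces whose normals lie in one unknown $r$-dimensional subspace of $\R^d$, with no assumption on the inputs. Aliakbarpour et al.\ (2024) showed that $m=r+2$ samples per task are enough to learn such a representation to error $\eps$, using $dr^2\,\cO(\ln(1/\eps)/\eps)^{r+2}$ tasks, and asked how many tasks are needed for a given $m$. We answer this question up to constant factors for every fixed $r$: for all $d,m\geq r+2$, the optimal number of tasks for confidence $1-\delta$ is of order
\[
\Big(d\ln\frac1\eps+\ln\frac1\delta\Big)\Big(\frac1\eps+\frac1{(m\eps)^{r+1}}\Big)\,.
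\]
The upper bound holds for every \emph{admissible} representation, that is, every subspace on which each training set is separable. The lower bound holds for all estimators. We then let the rank grow, and show that for fixed $\eps$ the number of tasks is exponential in $r$ below $r/(2\eps)$ samples per task, and polynomial above $r/\eps$. Finally, we show that an exponential cost remains for estimators that use much wider representations and non-linear heads.
\end{abstract}

\section{Introduction}

Many learning systems serve a large population of users, each of whom has a prediction problem of their own and only a handful of labelled examples. No user can train an accurate model alone. \emph{Meta-learning} \citep{baxter2000} pools these small datasets to extract what the tasks have in common, so that a future user has less to learn. The standard model for this common part is a \emph{shared linear representation}: although the inputs lie in $\R^d$, the same $r\ll d$ linear features suffice for all tasks, and only a low-dimensional \emph{head} changes from one task to the next.

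There are then two resources, the number $n$ of tasks and the number $m$ of samples per task, and one would like to know the rate at which they can be exchanged. For Gaussian inputs, low-order moments reveal the representation and polynomially many tasks suffice even for very small $m$. Users, however, differ in their inputs as well as in their labels, and such moments need not carry any information once the input distributions are arbitrary.

In this work, we determine this exchange rate in the distribution-free model of \citet{aliakbarpour2024}. A task is a distribution $\cD$ on $\R^d\times\{-1,1\}$, and tasks are drawn from an unknown meta-distribution $\cQ$. A linear representation is identified with its row space $U\subset\R^d$, and its error is that of the best head:
\begin{equation}\label{eq:err}
\err_\cD(U)=\inf_{w\in U,\,b\in\R}\P_{(x,y)\sim\cD}\big(y(\ip wx+b)\leq0\big)\,,\qquad
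\err_\cQ(U)=\E_{\cD\sim\cQ}\big[\err_\cD(U)\big]\,.
\end{equation}
Counting ties as mistakes does not change the infimum, since $b$ can be shifted slightly. We draw $\cD_1,\dots,\cD_n$ independently from $\cQ$, and observe for each $i\in[n]$ a dataset $S_i$ of $m$ independent samples from $\cD_i$. Our only assumption is the following.

\begin{assumption}[Shared representation]\label{hyp:real}
There is a subspace $U^\star\subset\R^d$ of dimension $r$ with $\err_\cQ(U^\star)=0$.
\end{assumption}

The \emph{task complexity} $n^\star=n^\star(d,r,m,\eps,\delta)$ is the least $n$ for which some estimator, possibly randomized, returns an $r$-dimensional subspace $\hat U$ such that $\P(\err_\cQ(\hat U)\leq\eps)\geq1-\delta$ for every $\cQ$ satisfying Assumption~\ref{hyp:real}. This is called proper, realizable metalearning by \citet{aliakbarpour2024}. They ask two questions: how many samples per task are needed, and how many tasks are needed for a given number of samples per task? Their answer to the first is $r+2$. For the second they give upper bounds, which are exponential in $r$ when $m=r+2$. Our goal is to answer the second question, and in particular to decide whether this exponential cost belongs to the problem or to the method.

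\subsection{Related works}

\paragraph{Linear representations with regular designs.}
For Gaussian or well-conditioned inputs, rates for estimating the subspace were obtained by \citet{tripuraneni2021} and sharpened by \citet{niu2024} and \citet{cai2026}; the latter also cover classification with Gaussian inputs. These rates are polynomial in $r$ for diverse tasks, and they rely on the assumptions on the design.

\paragraph{Admissible representations.}
Our starting point is the analysis by \citet[Section~3.3]{even2025} of Gaussian linear regression with one sample per task and bounded heads. As the heads cannot be estimated, they remove them from the problem. They call a representation admissible if some heads fit the data on it, bound the probability that a fixed wrong representation is admissible, and then pass to all representations. A wrong subspace is refuted only by a rare event, whose inverse probability gives both a sufficient number of tasks and a necessary one, each exponential in $r$. Their lower bound concerns the rank-constrained estimator only, and in their model the method of moments avoids it. We follow the same plan for classification, and add a construction in which no estimator can learn anything until a comparably rare event occurs.

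\paragraph{Distribution-free meta-learning.}
\citet{aliakbarpour2024} already use the estimator that we analyze, described through ``realizability predicates''. They prove that $dr^2\,\cO(\ln(1/\eps)/\eps)^{r+2}$ tasks suffice for $m=r+2$. They also give polynomial bounds, including agnostic and improper ones, when $m$ is large enough to learn each head. \citet{alon2024} study finite families of hypothesis classes when $n$ or $m$ tends to infinity, and show that $\Omega(1/\eps)$ tasks are necessary. We know of no earlier lower bound in this model, for $m\geq r+2$, that is superpolynomial in $r$ or that captures the dependence on $m$. In single-task learning, \citet{bousquet2020} show by a coupon collector argument that proper learners can be forced to pay a factor $\ln(1/\eps)$. The logarithm in our lower bound has the same origin.

\paragraph{Random convex hulls.}
A sample is non-separable when the origin lies in a certain convex hull, and the best error of a halfspace is a Tukey depth. The relation between the two is well studied \citep{wagner2001,wagner2003,afshani2015,hayakawa2021,leroux2023}, and binomial tails of the kind we need appear in scenario optimization \citep{campi2008}. Our Proposition~\ref{prop:adm} is a variant of these results. We include a proof because we need it for arbitrary distributions, atoms included.

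\paragraph{Testing halfspaces.}
Deciding from samples whether one distribution on $\R^r$ is separable or $\eps$-far from separable takes $\Theta(r/\eps)$ samples \citep{chen2026}, improving on \citet{blais2021}. These are the closest indistinguishability results to ours. That statement concerns a constant advantage on a single task. A meta-learner accumulates tiny advantages over many tasks, so we need their precise order. We also have to rule out every subspace as an answer, which is more than separating two hypotheses.

\subsection{Our contributions and outline of the paper}

Section~\ref{sec:setting} introduces admissible representations and the baselines. Section~\ref{sec:main} states our main result, Theorem~\ref{thm:main}, which gives the order of $n^\star$ jointly in $d,m,\eps,\delta$ for every fixed rank. It combines an upper bound for admissible representations (Section~\ref{sec:upper}) with a lower bound for all estimators (Section~\ref{sec:lower}), which is our main technical contribution. Section~\ref{sec:wide} extends the exponential lower bound to wider representations, and locates within a factor of two the value of $m$ at which it disappears. Full proofs are in the appendix.

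\section{Setting and notations}\label{sec:setting}

\paragraph{Notations.}
Throughout, $1\leq r<d$. We write $\cG(r,d)$ for the compact set of $r$-dimensional subspaces of $\R^d$, $\Pi_U$ for the orthogonal projection on $U$, and $\cone(\cdot)$ for the set of non-negative combinations of a family of vectors. For $q\in\R^{r-1}$ we set $\bar q=(q,1)\in\R^r$; if $r=1$, then $q$ is absent and $\bar q=1$. The letters $c,C$ denote positive absolute constants. All our bounds involve the binomial tail
\[
\Psi_m(\alpha)=\P\big(\Bin(m,\alpha)\geq r+1\big)\,,
\]
which for $m\geq r+1$ satisfies (Lemma~\ref{lem:binom})
\begin{equation}\label{eq:psi}
\frac12\min\Big\{1,\frac{m\alpha}{r+1}\Big\}^{r+1}\leq\Psi_m(\alpha)\leq\binom m{r+1}\alpha^{r+1}\leq\Big(\frac{em\alpha}{r+1}\Big)^{r+1}.
\end{equation}

\subsection{Admissible representations}

\begin{definition}
A subspace $U$ \emph{separates} a dataset $S$ if there are $w\in U$ and $b\in\R$ with $y(\ip wx+b)>0$ for all $(x,y)\in S$. A subspace $U\in\cG(r,d)$ is \emph{admissible} if it separates each of $S_1,\dots,S_n$.
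\end{definition}

Under Assumption~\ref{hyp:real}, $U^\star$ is admissible almost surely. Indeed, for every $\gamma>0$, almost every task has a head on $U^\star$ of error at most $\gamma$, and this head separates the dataset with probability at least $1-m\gamma$.

\subsection{Baselines}

Even when $U^\star$ is known, learning one head to error $\eps$ takes $\Omega(r/\eps)$ samples. We are mostly interested in $r+2\leq m\ll r/\eps$, where no training task can be solved. At the left end of this range, the baseline is the upper bound $dr^2\,\cO(\ln(1/\eps)/\eps)^{r+2}$ recalled above. For every $m$, the lower bound $\Omega(1/\eps)$ reflects the fact that a fraction $\cO(\eps)$ of the tasks may be the only informative ones.

\section{Statistical bounds on the number of tasks}\label{sec:main}

Neither baseline is tight.

\begin{theorem}\label{thm:main}
For all $r\geq1$, $d\geq r+2$, $m\geq r+2$, $0<\eps\leq2^{-10}$ and $0<\delta\leq1/3$,
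\begin{align*}
n^\star&\geq c\,\Big((d-r)\ln\frac1\eps+\ln\frac1\delta\Big)\bigg(\frac1\eps+\Big(\frac{r+1}{174\,m\eps}\Big)^{r+1}\bigg)\,,\\
n^\star&\leq C\Big(r^2(d-r)\ln\frac1\eps+\ln\frac1\delta\Big)\bigg(\frac1\eps+\Big(\frac{3(r+1)}{m\eps}\Big)^{r+1}\bigg)\,.
\end{align*}
In particular, up to factors depending only on $r$,
\[
n^\star\asymp\Big(d\ln\frac1\eps+\ln\frac1\delta\Big)\Big(\frac1\eps+\frac1{(m\eps)^{r+1}}\Big)\,.
\]
\end{theorem}

Let us read this for fixed $r$ and $\delta$. With the minimal number $m=r+2$ of samples, the task complexity is $d\ln(1/\eps)/\eps^{r+1}$, which is smaller than the previous upper bound by a factor $\ln^{r+1}(1/\eps)/\eps$. It then decreases as $m^{-(r+1)}$ until
\[
m\asymp\eps^{-r/(r+1)}\,,
\]
after which more samples per task no longer help. This happens polynomially earlier than the value $m\asymp1/\eps$ at which heads become learnable. The same choice of $m$ minimizes the total number $nm$ of samples, whose optimal order is therefore $d\ln(1/\eps)\,\eps^{-2+1/(r+1)}$.

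\subsection{Generalization of admissible representations}\label{sec:upper}

We first consider a fixed representation and a fixed task.

\begin{proposition}\label{prop:adm}
Let $U\in\cG(r,d)$, let $\cD$ be any task, and let $S$ consist of $m\geq r+2$ independent samples from $\cD$. Then
\[
\P(U\text{ does not separate }S)\geq\Psi_{m-1}\big(\err_\cD(U)\big)\,.
\]
\end{proposition}

A certificate of non-separability generically has $r+2$ points, yet the exponent here is $r+1$. The reason is that one of the points can be arbitrary, and only the other $r+1$ have to fall in the right places. Averaging over tasks and passing to all representations gives the following.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{hyp:real} holds. Let $m\geq r+2$, $\eps,\delta\in(0,1/2)$ and $\tau\in[\frac1{r+2},\frac12]$. If
\[
n\geq C\,\frac{r^2(d-r)\ln(1/\eps)+\ln(1/\delta)}{\tau\min\big\{\eps,\Psi_{m-1}((1-\tau)\eps)\big\}}\,,
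\]
then with probability at least $1-\delta$, every admissible $U$ satisfies $\err_\cQ(U)\leq\eps$.
\end{theorem}

The two terms in the minimum correspond to two ways of having error $\eps$. A representation may fail badly on a fraction $\eps$ of the tasks, or fail slightly on all of them. The second kind of failure is the harder one to detect when $m$ is small.

\subsection{A lower bound for all estimators}\label{sec:lower}

For each subspace, admissibility uses a single bit of each dataset. One could hope to do much better by looking at moments, margins or other features of the points, as is possible with Gaussian inputs. The next theorem shows that this is not the case.

\begin{theorem}\label{thm:lower}
For all $r\geq1$, $d\geq r+2$, $m\geq r+2$, $0<\eps\leq2^{-10}$ and $0<\delta\leq1/3$,
\[
n^\star\geq\frac{(d-r)\ln(1/\eps)+\ln(1/\delta)}{30\min\big\{64\eps,\Psi_m(64\eps)\big\}}\,.
\]
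\end{theorem}

\begin{proof}[Proof sketch (the proof is in Appendix~\ref{app:lower})]
Consider a feature $\ip\theta{\bar q}+\eta\xi$, where $q\in\R^{r-1}$ is part of the input, $\theta\in\R^r$ is drawn once per task, and $\eta$ is tiny. If $\xi=y$, this feature and $q$ separate the task. If $\xi$ is independent noise, they are useless. With at most $r$ samples the two cases look the same, since the $r$ unknown coefficients of $\theta$ absorb the perturbations. This is a real-valued form of threshold secret sharing \citep{shamir1979}.

We place $M\asymp1/\eps$ such groups of points in one task in dimension $r+2$, each of mass $64\eps$ and each attached to a candidate subspace $U_j$. Candidate $U_j$ classifies all the other groups correctly, so it is tested only when its own group receives $r+1$ samples. This has probability $\Psi_m(64\eps)$. A wrong candidate passes a test with probability $1/2$, so about $\ln M$ tests per candidate are needed to find the true one.

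A subspace outside the list might be good whichever candidate is true. To exclude this, we add \emph{guard} tasks, which every candidate separates and on which every subspace not close to a candidate has error $\Omega(1/M)$. Finally, $\Omega(d-r)$ independent copies of the problem fit in $\R^d$ with a single representation of rank $r$.
\end{proof}

\section{Wider representations and large ranks}\label{sec:wide}

So far the estimator had to return exactly $r$ features, and the guard tasks exploit this. We now allow it to return $R\geq r$ features.

\begin{theorem}\label{thm:wide}
Let $r\leq R<d$, $\lambda=\frac{R-r+1}{d-r+1}$ and $0<2\eps<\alpha\leq1$. For all $n,m\geq1$ and every estimator $\hat U$ with values in $\cG(R,d)$,
\[
\inf_\cQ\P\big(\err_\cQ(\hat U)\leq\eps\big)\leq\frac{\lambda}{(1-2\eps/\alpha)^2}+n\,\Psi_m(\alpha)\,\mathbf 1_{\{m\geq r+2\}}\,,
\]
where the infimum is over all $\cQ$ that satisfy Assumption~\ref{hyp:real} with rank $r$. The bound remains true if the heads in \eqref{eq:err} are replaced by arbitrary measurable classifiers of $\Pi_{\hat U}x$.
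\end{theorem}

For instance, let $\eps\leq1/4$, $\lambda\leq1/8$ and $\alpha=4\eps$. Success with probability $2/3$ then requires
\[
n\geq\frac16\Big(\frac{r+1}{11\,m\eps}\Big)^{r+1},
\]
although the estimator may keep a constant fraction of all the dimensions. For $m\leq r+1$, taking $\alpha=1$ bounds the success probability by $\lambda/(1-2\eps)^2$ whatever the number of tasks. This extends the impossibility at $m=r+1$ stated by \citet{aliakbarpour2024} to wider representations and, when $\lambda$ is small, to every error below $1/2$.

Theorem~\ref{thm:wide} also has a better constant inside $\Psi_m$ than Theorem~\ref{thm:lower}, which matters when the rank grows.

\begin{corollary}\label{cor:rank}
Fix $\eps\in(0,1/2)$ and $\delta=1/3$, set $d=2r$, and let $r\to\infty$.
\begin{enumerate}
\item If $m=r+2$, then $\ln\frac1{2\eps}-o(1)\leq\frac1r\ln n^\star\leq\ln\frac1\eps+o(1)$.
\item If $m=\lceil\beta r\rceil$ for a fixed $\beta>1$, then $n^\star\geq e^{\Omega(r)}$ when $\beta<\frac1{2\eps}$, and $n^\star=\cO(r^3)$ when $\beta>\frac1\eps$.
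\end{enumerate}
\end{corollary}

Hence, with the minimal number of samples per task, exponentially many tasks are needed to beat random guessing by any fixed amount. To get a number of tasks polynomial in $r$, one needs as many samples per task, up to a constant factor, as are needed to learn the heads.

\section*{Conclusion and extensions}

For every fixed rank, we determined up to constant factors the number of tasks needed to meta-learn a linear representation for halfspaces in the distribution-free, realizable model. The answer is governed by the probability that one task refutes a wrong representation, and returning any admissible representation is optimal.

When $r$ grows, two gaps remain. The prefactors in Theorem~\ref{thm:main} differ by $r^2$, and the constant in the base of the exponential is not determined, which leaves the factor two in Corollary~\ref{cor:rank}. Our results are statistical, and we give no efficient algorithm for finding an admissible subspace. Finally, our hard tasks have vanishing margins. It would be interesting to know how the task complexity moves between our rates and those for regular designs when a margin is imposed.

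\newpage
\appendix

\section{Proofs of Section~\ref{sec:upper}}

In this appendix we write $k=r+1$.

\subsection{A lemma on binomial tails}

\begin{lemma}\label{lem:binom}
Let $m\geq k$. Then \eqref{eq:psi} holds, and for $0<a\leq\alpha\leq1$,
\[
\Psi_m(\alpha)\geq\alpha\min\{1,\Psi_m(a)/a\}\,.
\]
\end{lemma}

\begin{proof}
The upper bounds in \eqref{eq:psi} follow from a union bound. The identity
\begin{equation}\label{eq:beta}
\Psi_m(\alpha)=k\binom mk\int_0^\alpha s^{k-1}(1-s)^{m-k}\,ds=\alpha^k\,k\binom mk\int_0^1u^{k-1}(1-\alpha u)^{m-k}\,du
\end{equation}
shows that $\Psi_m(\alpha)/\alpha^k$ is non-increasing. A binomial variable with integer mean has that mean as its median, so $\Psi_m(k/m)\geq1/2$. These two facts and the monotonicity of $\Psi_m$ give the lower bound in \eqref{eq:psi}.

On $(0,1)$, $\Psi_m''(\alpha)$ has the sign of $(k-1)-(m-1)\alpha$. The function $\alpha\Psi_m'(\alpha)-\Psi_m(\alpha)$ vanishes at $0$ and has derivative $\alpha\Psi''_m(\alpha)$, so it is first positive and then possibly negative. Thus $\Psi_m(\alpha)/\alpha$ first increases and then possibly decreases. Its minimum over $[a,1]$ is attained at an endpoint, and $\Psi_m(1)=1$.
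\end{proof}

\subsection{Proof of Proposition~\ref{prop:adm}}

The argument combines the random lifting of \citet{wagner2001} with a moment identity as in \citet{campi2008}. Project the inputs on $U$ and identify $U$ with $\R^r$. Let $\alpha=\err_\cD(U)$, which we may assume positive.

\paragraph{Reduction to inputs with a density.}
Replace $x$ by $x+\gamma G$, where $G$ is an independent standard Gaussian vector. Given $G$, a halfspace applied to $x+\gamma G$ is a halfspace applied to $x$, so every head still has error at least $\alpha$. A separable dataset remains separable for all small $\gamma$. By Fatou's lemma, the probability of separability for the original task is at most its lower limit as $\gamma\to0$. It is therefore enough to treat the case where $x$ has a density and every head has error at least $\alpha$.

Put $Z=y(x,1)\in\R^k$. Then $Z$ gives no mass to linear hyperplanes, and
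\[
\P(\ip hZ\geq0)\leq1-\alpha\qquad\text{for all }h\neq0\,.
\]
Let $Z_0,Z_1,\dots$ be independent copies of $Z$. Almost surely, any $k$ of them are linearly independent. For $N\geq k$, let
\[
p_N=\P\big(-Z_0\in\cone(Z_1,\dots,Z_N)\big)\,.
\]
On this event no $h$ has $\ip h{Z_i}>0$ for all $0\leq i\leq N$. Taking $N=m-1$, it remains to prove that $p_N\geq\Psi_N(\alpha)$.

\paragraph{A crude bound for large $N$.}
If $-Z_0\notin\cone(Z_1,\dots,Z_N)$, the cone $\{h:\ip h{Z_i}\geq0\text{ for all }i\in[N]\}$ is non-zero by Farkas' lemma. It contains no line, so it has an extreme ray, and this ray is orthogonal to $k-1$ of the $Z_i$. A union bound over these vectors and the two orientations gives
\begin{equation}\label{eq:crude}
1-p_N\leq2\binom N{k-1}(1-\alpha)^{N-k+1}\,.
\end{equation}

\paragraph{A moment identity.}
Draw independent costs $c_i$ uniformly in $[0,1]$, and consider the linear program
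\[
\min\Big\{\sum_{i=1}^Nc_i\lambda_i\ \Big|\ \lambda\geq0,\ \sum_{i=1}^N\lambda_iZ_i=-Z_0\Big\}\,.
\]
For $I\subset[N]$ of size $k$, let $h_I$ solve $\ip{h_I}{Z_i}=c_i$ for $i\in I$. The set $I$ is an optimal basis if $-Z_0\in\cone(Z_i,i\in I)$ and $\ip{h_I}{Z_j}\leq c_j$ for all $j\notin I$. The objective is bounded below, so an optimal basis exists exactly when the program is feasible.

Almost surely there is at most one optimal basis. Indeed, the inequalities for $j\notin I$ are almost surely strict, so by complementary slackness every optimal solution is supported in $I$. By general position, every feasible solution has at least $k$ positive coordinates.

Let $T=\P(\ip{h_{[k]}}{Z_{k+1}}\leq c_{k+1}\mid h_{[k]})$, and let $\mu$ be the law of $T$ restricted to the event $\{-Z_0\in\cone(Z_1,\dots,Z_k)\}$. This is a finite measure on $[0,1]$ that does not depend on $N$. Summing over the possible bases,
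\[
p_N=\binom Nk\int_0^1t^{N-k}\,d\mu(t)\qquad\text{for all }N\geq k\,.
\]

\paragraph{Identification of $\mu$ near $1$.}
Let $\mu_0$ have density $k(1-t)^{k-1}$ on $[0,1]$, so that $\binom Nk\int t^{N-k}d\mu_0=1$, and let $\nu=\mu-\mu_0$. By \eqref{eq:crude}, for every $i\geq0$,
\[
\Big|\int t^i\,d\nu(t)\Big|=\frac{1-p_{k+i}}{\binom{k+i}k}\leq2k(1-\alpha)^i\,.
\]
The Cauchy transform $\int(z-t)^{-1}d\nu(t)$ is holomorphic outside $[0,1]$. For $|z|>1$ it equals $\sum_{i\geq0}z^{-i-1}\int t^id\nu$, and this series converges for $|z|>1-\alpha$. The transform thus extends holomorphically across $(1-\alpha,1]$. By the Stieltjes inversion formula, $\nu$ vanishes on that interval. Using \eqref{eq:beta}, we conclude that
\[
p_N\geq\binom Nk\int_{1-\alpha}^1t^{N-k}\,k(1-t)^{k-1}\,dt=\Psi_N(\alpha)\,.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two classical results.
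\begin{itemize}
\item \emph{Sign patterns} \citep{warren1968,goldberg1995}. A family of $s\geq\ell$ real polynomials of degree at most $r$ in $\ell$ variables takes at most $(8ers/\ell)^\ell$ sign patterns in $\{-,0,+\}^s$.
\item \emph{Random nets} \citep{blumer1989}. Let a family of sets have at most $\Gamma$ traces on any $2n$ points, and let $n\geq8/p$. The probability that $n$ i.i.d.\ points all miss some set of the family of measure at least $p$ is at most $2\Gamma\,2^{-pn/2}$. Our family is semialgebraic, so the measurability conditions of this result hold.
\end{itemize}

Set $a=(1-\tau)\eps\geq\eps/2$ and $p=\tau\min\{\eps,\Psi_{m-1}(a)\}$. Let $m_0=\lceil2k/\eps\rceil+1$. For all $m\geq m_0$ we have $\Psi_{m-1}(a)\geq1/2$ by \eqref{eq:psi}, hence $p=\tau\eps$. An admissible subspace remains admissible when samples are discarded, so we may assume that $m\leq m_0$.

\paragraph{One representation.}
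Let $\err_\cQ(U)>\eps$, and write $\alpha_\cD=\err_\cD(U)$. Then $\E[\alpha_\cD\mathbf 1_{\{\alpha_\cD\geq a\}}]\geq\eps-a=\tau\eps$. By Proposition~\ref{prop:adm} and Lemma~\ref{lem:binom},
\[
\P(U\text{ does not separate }S_1)\geq\E\big[\Psi_{m-1}(\alpha_\cD)\big]\geq\tau\eps\min\{1,\Psi_{m-1}(a)/a\}\geq p\,.
\]

\paragraph{All representations.}
We count sign patterns, as do \citet{aliakbarpour2024}. Let $\ell=r(d-r)$. Each $U\in\cG(r,d)$ is the row space of a matrix $B\in\R^{r\times d}$ in which some $r$ columns form the identity. There are $\binom dr\leq2^\ell$ choices of these columns, and $\ell$ free entries for each choice.

For a dataset $S$, form the $k\times m$ matrix with columns $y(Bx,1)$, $(x,y)\in S$. By Gordan's theorem, $U$ fails to separate $S$ exactly when some minimal dependent set of columns has a dependence with positive coefficients. By Cramer's rule, this is determined by the signs of all the minors of the matrix. There are at most $H=\binom{m+k}k$ minors, each a polynomial of degree at most $r$ in the free entries. Hence, for $n\geq\ell$, the sets $\{S:U\text{ does not separate }S\}$ have at most
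\[
\Gamma=2^\ell(16\,erHn/\ell)^\ell=(32\,erHn/\ell)^\ell
\]
traces on $2n$ datasets.

The datasets $S_1,\dots,S_n$ are i.i.d. So the probability that some admissible $U$ has error above $\eps$ is at most $2\Gamma\,2^{-pn/2}$. Since $\ln u\leq u$, we have $\ln\Gamma\leq\ell\ln(256\,erH/p)+pn/8$. As $\frac{\ln2}2-\frac18>\frac15$, the probability is at most $\delta$ as soon as
\[
n\geq\frac5p\Big(\ell\ln\frac{256\,erH}p+\ln\frac2\delta\Big)\,,
\]
a condition that also ensures $n\geq\ell$ and $n\geq8/p$. Finally, $m\leq m_0$ gives $H\leq(3e/\eps)^k$, and $p\geq(\eps/2)^k/(r+2)$. The first logarithm is therefore $\cO(r\ln(1/\eps))$. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Theorem~\ref{thm:main}}\label{app:lower}

Set $\alpha=64\eps$ and $M=\lfloor1/\alpha\rfloor\geq16$. We first work in the space $E=\R^{r-1}\times\R^3$, whose points we write $x=(q,z)$. For $j\in[M]$, let
\[
u_j=(1,j,j^2)\,,\qquad v_j=(j^2,-2j,1)\,,\qquad U_j=\R^{r-1}\times\spn(u_j)\,,
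\]
and let $v_0=(0,0,1)$ and $e_1=(1,0,0)$. We have $\ip{u_i}{v_j}=(i-j)^2$ for $i,j\in[M]$, and $\ip{u_i}{v_0}=i^2$. Hence, for all $i\in[M]$,
\begin{equation}\label{eq:geom}
\ip{u_i}{e_1}=1\,,\qquad\ip{u_i}{v_i}=0\,,\qquad\ip{u_i}{v_j}\geq1\quad\text{for }j\in\{0,\dots,M\}\setminus\{i\}\,.
\end{equation}
The construction has two small parameters, $\eta$ and $\gamma$. We choose $\eta$ first, then neighbourhoods of the $U_j$, and then $\gamma$.

\subsection{A semicontinuity lemma}

\begin{lemma}\label{lem:lsc}
Let $(x_t,y)$ have law $\cD_t$, where $x_t\to x$ almost surely, and let $V_t\to V$ in $\cG(r,r+2)$. If $\P(y(\ip wx+b)<0)\geq\kappa$ for every non-zero $(w,b)\in V\times\R$, then $\liminf_t\err_{\cD_t}(V_t)\geq\kappa$.
\end{lemma}

\begin{proof}
Choose heads $(w_t,b_t)\in V_t\times\R$ of unit norm whose errors are within $1/t$ of the infimum. Pass to a subsequence that achieves the lower limit and along which they converge to some $(w,b)\in V\times\R$, also of unit norm. If $y(\ip wx+b)<0$, then $y(\ip{w_t}{x_t}+b_t)<0$ for all large $t$. Fatou's lemma concludes.
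\end{proof}

The hypothesis holds with $\kappa=1/2$ if $y$ is a uniform sign and, for each non-zero $(w,b)\in V\times\R$, the variable $\ip wx+b$ is independent of $y$ and almost surely non-zero.

\subsection{Masked tasks}

A masked task is a mixture of groups $0,1,\dots,M$ with weights $a=(a_0,\dots,a_M)$. We consider two ways of choosing the weights:
\begin{itemize}
\item[(A)] $a=(1-M\alpha,\alpha,\dots,\alpha)$;
\item[(B)] $a$ puts all its mass on one group, drawn from the probability vector in (A).
\end{itemize}
In both cases $\E[a_j]=\alpha$ for $j\in[M]$. We say that a group is \emph{exposed} in a dataset if it receives at least $r+1$ of the $m$ samples. A given group $j\in[M]$ is exposed with probability $\Psi_m(\alpha)$ under (A), and $\alpha$ under (B). We use the option with the smaller value, and write
\[
\rho=\min\{\alpha,\Psi_m(\alpha)\}\leq1/16\,.
\]

Fix $\eta\in(0,1)$. A \emph{masked task with secret $J\in[M]$} has the following independent parameters: the weights $a$; vectors $\theta_0,\dots,\theta_M$, uniform in $[-1/r,1/r]^r$; and \emph{states} $s_0,\dots,s_M\in\{0,1\}$, which are fair bits except that $s_J$ is forced to equal $1$.

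To draw a sample from this task, draw independently a group $j\sim a$, a uniform $q\in[-1,1]^{r-1}$, a uniform sign $y$, and a uniform $\xi'\in[-1,1]$. Set $\xi=y$ if $s_j=1$ and $\xi=\xi'$ if $s_j=0$. The sample is $((q,z),y)$, where
\begin{equation}\label{eq:masked}
z=\big(\ip{\theta_j}{\bar q}+\eta\xi\big)e_1+4y\,v_j\,.
\end{equation}

\begin{lemma}\label{lem:masked}
The subspace $U_J$ has error zero on every masked task with secret $J$. There are pairwise disjoint open neighbourhoods $O_j\subset\cG(r,r+2)$ of the $U_j$, not depending on $J$, such that for $j\neq J$ every $V\in O_j$ has mean error at least $\alpha/8$ on these tasks.
\end{lemma}

\begin{proof}
By \eqref{eq:geom}, the margin $y(\ip{u_J}z-\ip{\theta_J}{\bar q})$ equals $\eta$ in group $J$. In any other group it is at least $4-2-\eta>0$, because $|\ip{\theta_j}{\bar q}|\leq1$ for all $j$. This proves the first claim.

For $j\in[M]$, let $\cD_{j,\theta}$ be the law of a sample from group $j$ when $s_j=0$ and $\theta_j=\theta$. For $w=(w',\lambda u_j)\in U_j$, under this law,
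\[
\ip wx+b=\ip{w'}q+\lambda\big(\ip\theta{\bar q}+\eta\xi'\big)+b\,.
\]
This is independent of $y$, and almost surely non-zero if $(w,b)\neq0$. By Lemma~\ref{lem:lsc} and Fatou's lemma, $\liminf_{V\to U_j}\E_\theta[\err_{\cD_{j,\theta}}(V)]\geq1/2$. So $\E_\theta[\err_{\cD_{j,\theta}}(V)]\geq1/4$ on some neighbourhood $O_j$ of $U_j$. The $U_j$ are distinct, so these neighbourhoods can be taken disjoint.

The error on a mixture is at least the weight of a component times the error on that component. For $j\neq J$ we have $\P(s_j=0)=1/2$, so the mean error of $V\in O_j$ is at least $\alpha\cdot\frac12\cdot\frac14$.
\end{proof}

\subsection{Guard tasks}

\begin{lemma}\label{lem:guard}
For any open neighbourhoods $O_j$ of the $U_j$, there is a meta-distribution $\cQ_{\rm guard}$ on $E$ under which every $U_j$ has error zero, and every $V\in\cG(r,r+2)\setminus\bigcup_jO_j$ has error at least $1/(8M)\geq\alpha/8$.
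\end{lemma}

\begin{proof}
For $\gamma\in(0,1/2)$ we define two kinds of random tasks.

\emph{First kind} (only if $r\geq2$). Draw $g$ uniformly from the unit sphere of $\R^{r-1}\times\{0\}$. A sample consists of a uniform sign $y$ and of $x=G+\gamma yg$, where $G$ is an independent standard Gaussian vector of the hyperplane $g^\perp\subset E$. Every $U_j$ contains $g$, and thus has error zero.

\emph{Second kind.} Draw independent standard Gaussian vectors $g,h\in\R^3$, and let $f(\varphi)=g\cos\varphi+h\sin\varphi$. For a fixed $u\neq0$, the function $\varphi\mapsto\ip u{f(\varphi)}$ almost surely has exactly one zero modulo $\pi$, at which it changes sign. If $u,u'$ are not proportional, their zeros are almost surely different, because $\ip ug\ip{u'}h-\ip uh\ip{u'}g$ is a non-zero polynomial in $(g,h)$. The zeros of $u_1,\dots,u_M$ thus cut $\R/\pi\mathbb Z$ into $M$ gaps. Choose one uniformly, write it as an interval $(\varphi_0,\varphi_1)$ with $\varphi_0\in[0,\pi)$, and set
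\[
f_0=f\big((1-\gamma)\varphi_0+\gamma\varphi_1\big)\,,\qquad f_1=f\big(\gamma\varphi_0+(1-\gamma)\varphi_1\big)\,.
\]
A sample consists of a standard Gaussian $q$ and an independent pair $(z,y)$, uniform in $\{(f_0,1),(f_1,1),(0,-1)\}$. For each $j$, the numbers $\ip{u_j}{f_0}$ and $\ip{u_j}{f_1}$ are non-zero and have the same sign, so $U_j$ has error zero.

Let $\cQ^\gamma$ be the equal mixture of the two kinds, or the second kind alone if $r=1$. We claim that
\begin{equation}\label{eq:guard}
\gamma_t\to0\ \text{ and }\ V_t\to V\notin\{U_1,\dots,U_M\}\quad\Longrightarrow\quad\liminf_t\err_{\cQ^{\gamma_t}}(V_t)\geq\frac1{6M}\,.
\end{equation}
To prove it, we apply Lemma~\ref{lem:lsc} for fixed task parameters, the limiting task being the one with $\gamma=0$, and then integrate with Fatou's lemma.

Suppose first that $V$ does not contain $\R^{r-1}\times\{0\}$. For a task of the first kind, $g\notin V$ almost surely. For non-zero $(w,b)\in V\times\R$, the variable $\ip wG+b$ is then almost surely non-zero and independent of $y$. The lower limit in \eqref{eq:guard} is thus at least $\frac12\cdot\frac12$.

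Otherwise $V=\R^{r-1}\times\spn(u)$, where $u$ is not proportional to any $u_j$. For a task of the second kind, the zero of $u$ lies inside the chosen gap with probability $1/M$. The gap has length less than $\pi$, so on this event $\ip u{f_0}\ip u{f_1}<0$ at $\gamma=0$. Take $w=(w',\lambda u)$ and $b$ with $(w,b)\neq0$, and put $b'=\ip{w'}q+b$. Almost surely $(\lambda,b')\neq(0,0)$. Given $q$, the three equally likely margins are
\[
\lambda\ip u{f_0}+b'\,,\qquad\lambda\ip u{f_1}+b'\,,\qquad-b'\,.
\]
If all were non-negative, we would have $\lambda\ip u{f_i}\geq-b'\geq0$ for $i=0,1$, which forces $\lambda=0$ and then $b'=0$. So one of them is negative, and Lemma~\ref{lem:lsc} applies with $\kappa=1/3$. The lower limit is at least $\frac12\cdot\frac1M\cdot\frac13$, which proves \eqref{eq:guard}.

If no $\cQ^\gamma$ had the required property, there would be $\gamma_t\to0$ and $V_t\notin\bigcup_jO_j$ with $\err_{\cQ^{\gamma_t}}(V_t)<1/(8M)$. The complement of $\bigcup_jO_j$ is compact, so a convergent subsequence would contradict \eqref{eq:guard}.
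\end{proof}

Let $\cQ_J$ be the equal mixture of $\cQ_{\rm guard}$ and of the masked tasks with secret $J$. Lemmas~\ref{lem:masked} and~\ref{lem:guard} give
\begin{equation}\label{eq:block}
\err_{\cQ_J}(U_J)=0\,,\qquad\err_{\cQ_J}(V)\geq\frac\alpha{16}=4\eps\quad\text{for all }V\in\cG(r,r+2)\setminus O_J\,.
\end{equation}

\subsection{Several blocks with one representation}

Let $K\geq1$ satisfy $r-1+3K\leq d$. View $\R^{r-1}\times(\R^3)^K$ as a coordinate subspace of $\R^d$. For $k\in[K]$, let $E_k$ be the copy of $E$ formed by $\R^{r-1}$ and the $k$-th factor $\R^3$. For $\mathbf J=(J_1,\dots,J_K)\in[M]^K$, the meta-distribution $\cQ_{\mathbf J}$ picks a block $k$ uniformly and then draws a task from $\cQ_{J_k}$ in $E_k$.

The error of a subspace on a task supported in $E_k$ depends only on its orthogonal projection on $E_k$. The $r$-dimensional subspace $\R^{r-1}\times\spn((u_{J_1},\dots,u_{J_K}))$ projects onto $U_{J_k}$ for each $k$, so $\cQ_{\mathbf J}$ satisfies Assumption~\ref{hyp:real}.

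Given $\hat U\in\cG(r,d)$, complete its projection on $E_k$, by a fixed measurable rule, to an $r$-dimensional subspace $\hat V_k$ of $E_k$. This can only lower the error. Let $\hat J_k=j$ if $\hat V_k\in O_j$, and $\hat J_k=1$ if there is no such $j$. By \eqref{eq:block},
\begin{equation}\label{eq:hamming}
\err_{\cQ_{\mathbf J}}(\hat U)\geq\frac{4\eps}K\,\big|\{k:\hat J_k\neq J_k\}\big|\,.
\end{equation}

We now describe what the data reveal. The \emph{record} $T$ lists, for each of the $n$ tasks, its block and whether it is masked. For a masked task it also lists the group of each sample and the states of the exposed groups. The \emph{ideal data} are obtained from the data by deleting the term $\eta\xi$ in \eqref{eq:masked} from every sample whose group is not exposed.

\begin{lemma}\label{lem:ideal}
The conditional law of the ideal data given $T$ does not depend on $\mathbf J$. For every $\zeta>0$ there is $\eta\in(0,1)$ such that, for all $\mathbf J$ and any choice of $\cQ_{\rm guard}$, the laws of the data and of the ideal data are within $\zeta$ in total variation.
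\end{lemma}

\begin{proof}
The secret enters only through the states, and the ideal data involve only the states of exposed groups. This gives the first claim.

For the second, condition on all the random variables of the construction except the vectors $\theta_j$ of the masked tasks. Different groups and tasks are then independent, and only unexposed groups are modified. Consider such a group, with inputs $q_1,\dots,q_l$ for some $1\leq l\leq r$. The vectors $\bar q_1,\dots,\bar q_l$ are almost surely linearly independent, so $(\ip{\theta_j}{\bar q_i})_{i\leq l}$ has a density on $\R^l$. Deleting the terms $\eta\xi$ translates this vector by at most $\eta$ in each coordinate. By the continuity of translations in $L^1(\R^l)$, the conditional total variation distance tends to zero with $\eta$.

There are finitely many groups, tasks and values of $\mathbf J$, and the conditional distance does not involve the guard tasks. Dominated convergence concludes.
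\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that an estimator using $n$ tasks reaches error $\eps$ with probability at least $1-\delta$ under every $\cQ$ satisfying Assumption~\ref{hyp:real}. Fix $\zeta>0$. Choose $\eta$ by Lemma~\ref{lem:ideal}, then the $O_j$ by Lemma~\ref{lem:masked}, then $\cQ_{\rm guard}$ by Lemma~\ref{lem:guard}. Run the estimator on the ideal data. It succeeds with probability at least $1-\delta-\zeta$ for each $\mathbf J$, and its output depends on $\mathbf J$ only through $T$.

\paragraph{Dependence on the dimension.}
Take $K=\lfloor(d-r+1)/3\rfloor$, which is at least $(d-r)/4$ since $d\geq r+2$. Let $\mathbf J$ be uniform. By \eqref{eq:hamming}, success implies that at least $3K/4$ coordinates of $\mathbf J$ are recovered. As $\delta\leq1/3$,
\[
\frac1K\sum_{k=1}^K\P(\hat J_k=J_k)\geq\frac12-\zeta\,.
\]
Fix $k$ and the other coordinates $\mathbf J_{-k}$. Let $P_j$ be the law of $T$ when $J_k=j$, and $P_0$ its law when no state is forced in block $k$. Under $P_j$, the likelihood ratio $dP_j/dP_0$ equals $2^{N_j}$, where $N_j$ counts the masked tasks of block $k$ in which group $j$ is exposed. Measuring information in bits, we get $\mathrm{KL}(P_j\|P_0)=\E[N_j]=n\rho/(2K)$. Since $J_k$ is independent of $\mathbf J_{-k}$,
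\[
I(J_k;T)\leq I(J_k;T\mid\mathbf J_{-k})\leq\frac{n\rho}{2K}\,.
\]
Fano's inequality gives $\P(\hat J_k=J_k)\leq(1+n\rho/(2K))/\log_2M$. We average over $k$, let $\zeta\to0$, and use $M\geq16$:
\[
\frac{n\rho}{2K}\geq\frac12\log_2M-1\geq\frac14\log_2M\,.
\]
As $1/\eps<64(M+1)\leq M^3$, it follows that
\begin{equation}\label{eq:dim}
24\,n\rho\geq(d-r)\ln(1/\eps)\,.
\end{equation}

\paragraph{Dependence on the confidence.}
Now use the construction with $K=1$ and $J\in\{1,2\}$. By \eqref{eq:hamming}, success implies $\hat J=J$. The two records can be coupled so that they coincide unless group $1$ or group $2$ is exposed in some masked task. For each task, this has probability at most $\frac12\cdot2\rho=\rho$. When the records coincide, the outputs can be coupled to coincide too, and then one of them is wrong. Hence
\[
2(\delta+\zeta)\geq(1-\rho)^n\geq e^{-2n\rho}\,.
\]
Letting $\zeta\to0$ and using $1/(2\delta)\geq\delta^{-1/3}$ for $\delta\leq1/3$, we obtain $6\,n\rho\geq\ln(1/\delta)$. Adding this to \eqref{eq:dim} proves the theorem. \qed

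\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound, apply Theorem~\ref{thm:lower} and the upper bound in \eqref{eq:psi}, noting that $64e<174$. For the upper bound, return an admissible subspace and apply Theorem~\ref{thm:upper} with $\tau=1/2$. Since $m-1\geq2m/3$, \eqref{eq:psi} gives
\[
\Psi_{m-1}(\eps/2)\geq\frac12\min\Big\{1,\frac{m\eps}{3(r+1)}\Big\}^{r+1}.\tag*{\qedsymbol}
\]

\section{Proofs of Section~\ref{sec:wide}}

\subsection{Proof of Theorem~\ref{thm:wide}}

We use the same masking, with a random scale that hides one more sample. Let $L=d-r+1$, and write $x=(q,z)\in\R^{r-1}\times\R^L$. Let $\Lambda>0$. Below, $o(1)$ refers to $\Lambda\to\infty$ with all other parameters fixed.

\paragraph{The tasks.}
For $J\in[L]$, a task from $\cQ_J$ is drawn as follows. Independently for each $l\in[L]$, draw $\theta_l\sim\cN(0,I_r)$ and a real number $\sigma_l$, with a uniform sign and with $-\ln|\sigma_l|$ uniform in $[\Lambda,2\Lambda]$, all these choices being independent. The \emph{base distribution} is the law of $((q,z),y)$, where
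\[
g=(q,\xi)\sim\cN(0,I_d)\,,\qquad z_l=\ip{\theta_l}{\bar q}+\sigma_l\xi_l\,,\qquad y=\sign(\xi_J)\,.
\]
Draw one point $(x_0,y_0)$ from the base distribution. The task is the mixture of the base distribution, with weight $\alpha$, and of the atom $(x_0,y_0)$, with weight $1-\alpha$. The head $\sigma_J^{-1}(z_J-\ip{\theta_J}{\bar q})$ almost surely makes no mistake. It uses only $q$ and $z_J$, so $\cQ_J$ satisfies Assumption~\ref{hyp:real}.

\paragraph{The data hardly depend on $J$.}
Consider $r+1$ base samples from one task, and condition on their Gaussian vectors $g$. Let $X\in\R^{(r+1)\times r}$ have rows $\bar q_i$. It almost surely has rank $r$; let $v$ be a unit vector orthogonal to its range. Write the vector of the $r+1$ values of $\xi_l$ as $Xt_l+\kappa_lv$, where $\kappa_l\neq0$ almost surely. The vector of the $r+1$ values of $z_l$ is then
\[
X(\theta_l+\sigma_lt_l)+\kappa_l\sigma_lv\,.
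\]
The pair $(\theta_l+\sigma_lt_l,\kappa_l\sigma_l)$ is within $e^{-\Lambda}\|t_l\|$ of $(\theta_l,\kappa_l\sigma_l)$ in total variation, and the latter is within $\big|\ln|\kappa_l|\big|/\Lambda$ of $(\theta_l,\sigma_l)$. These pairs are independent over $l$. By dominated convergence, replacing each displayed vector by $X\theta_l+\sigma_lv$ changes the joint law of the $r+1$ samples by $o(1)$ in total variation. After this replacement the labels are uniform signs, independent of each other and of the inputs, and the law does not depend on $J$.

A dataset is built from $\Bin(m,\alpha)$ fresh base samples and copies of one further base sample. The number of base samples it uses is at most $\min\{m,\Bin(m,\alpha)+1\}$. This exceeds $r+1$ with probability at most $\Psi_m(\alpha)\mathbf 1_{\{m\geq r+2\}}$. Hence there is a law $P_0$, not depending on $J$, such that the law of the $n$ datasets under $\cQ_J$ is within total variation distance
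\begin{equation}\label{eq:tv}
n\,\Psi_m(\alpha)\mathbf 1_{\{m\geq r+2\}}+o(1)
\end{equation}
of $P_0$.

\paragraph{A subspace is good for few values of $J$.}
Fix $U\in\cG(R,d)$. Let $\Theta\in\R^{L\times(r-1)}$ have as rows the first $r-1$ coordinates of the $\theta_l$. Under the base distribution, $x$ is a translate of $Ag$, where $A(q,\xi)=(q,\Theta q+\diag(\sigma)\xi)$ is invertible. The law of $A$ does not depend on $J$. For a fixed task, observing $\Pi_Ux$ is equivalent to observing $\Pi_Wg$, where $W=A^\top U$ has dimension $R$.

Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$, and set $h_l=\|\Pi_We_{r-1+l}\|^2$. The variable $\xi_J$ is the sum of an observed Gaussian of variance $h_J$ and a Gaussian of variance $1-h_J$ independent of the observation. The Bayes error for its sign is therefore $\frac1\pi\arccos\sqrt{h_J}\geq\frac12(1-\sqrt{h_J})$. By Jensen's inequality, even with arbitrary heads,
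\begin{equation}\label{eq:bayes}
\err_{\cQ_J}(U)\geq\frac\alpha2\Big(1-\sqrt{\E[h_J]}\Big)\,.
\end{equation}
Taking the trace of $\Pi_W$ gives
\[
\sum_{l=1}^Lh_l=R-r+1+\sum_{i=1}^{r-1}\dist(e_i,W)^2\,.
\]
We claim that the last sum has expectation $o(1)$, uniformly in $U$. There is nothing to prove if $r=1$. Otherwise, for $w=(w',w'')$ we have $A^\top w=(w'+\Theta^\top w'',\diag(\sigma)w'')$. Let $s=s(U,\Theta)$ be the $(r-1)$-th singular value of the map $w\mapsto w'+\Theta^\top w''$ from $U$ to $\R^{r-1}$. If $s>0$, each basis vector of $\R^{r-1}$ has a preimage of norm at most $1/s$. Hence, for $i\leq r-1$,
\[
\dist(e_i,W)^2\leq\min\{1,e^{-2\Lambda}/s^2\}\,.
\]
We have $s>0$ exactly when $\Pi_U$ is injective on the graph of $\Theta$, that is, when a certain Gram determinant is non-zero. This determinant is a polynomial in $\Theta$. It is not identically zero, because graphs are dense in $\cG(r-1,d)$ and $U$ contains a subspace of dimension $r-1$. Thus $s>0$ almost surely, for each $U$. The functions $U\mapsto\E[\min\{1,e^{-2\Lambda}/s^2\}]$ are continuous on the compact set $\cG(R,d)$ and decrease pointwise to zero. By Dini's theorem they converge uniformly, which proves the claim.

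Consequently, $\frac1L\sum_l\E[h_l]\leq\lambda+o(1)$ uniformly in $U$. By \eqref{eq:bayes}, $\err_{\cQ_J}(U)\leq\eps$ forces $\E[h_J]\geq(1-2\eps/\alpha)^2$. By Markov's inequality, this holds for a fraction of the indices $J$ that is at most $(\lambda+o(1))/(1-2\eps/\alpha)^2$.

\paragraph{Conclusion.}
Let $J$ be uniform in $[L]$. If the data have law $P_0$, then $\hat U$ is independent of $J$, and its success probability is at most this fraction. Adding \eqref{eq:tv} bounds the average success probability under the true laws. The infimum over $\cQ$ is at most this average, and we let $\Lambda\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:rank}}

With $R=r$ and $d=2r$ we have $\lambda=1/(r+1)$. For each fixed $\alpha\in(2\eps,1)$, Theorem~\ref{thm:wide} thus gives $n^\star\geq(2/3-o(1))/\Psi_m(\alpha)$.

If $m=r+2$, then $\Psi_m(\alpha)\leq(r+2)\alpha^{r+1}$. Letting $\alpha\downarrow2\eps$ after $r\to\infty$ gives the lower bound. For the upper bound, take $\tau=1/(r+2)$ in Theorem~\ref{thm:upper}, and note that $\Psi_{r+1}((1-\tau)\eps)=((1-\tau)\eps)^{r+1}\geq\eps^{r+1}/e$.

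Now let $m=\lceil\beta r\rceil$. If $\beta<1/(2\eps)$, choose $\alpha\in(2\eps,1/\beta)$. Hoeffding's inequality gives $\Psi_m(\alpha)\leq e^{-\Omega(r)}$. If $\beta>1/\eps$, choose a fixed $\tau\in(0,1/2]$ with $\beta(1-\tau)\eps>1$. Then $\Psi_{m-1}((1-\tau)\eps)\to1$, and Theorem~\ref{thm:upper} gives $n^\star=\cO(r^3)$. \qed

\end{document}
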